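# Modified Infimal Convolution Denoising Creates No New Edges in the Plane but Can in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the continuous grey-scale versions of the denoising models $\ell_2$-IC and $\ell_2$-MIC on a box, with Euclidean norms and an optional range constraint. Their second-order term contains no mixed derivatives, and for $\ell_2$-MIC it is not elliptic. In the plane, we prove that neither model creates or amplifies a jump in any open set where the square-integrable datum has bounded variation. Neither the datum nor the solution is assumed to be bounded. In every dimension $d\ge3$ and for all weights, the same statement is false for $\ell_2$-MIC. We construct a square-integrable datum that is bounded and of class $W^{1,1}$ in an open set, although the solution jumps there on a set of positive $(d-1)$-dimensional measure. The new edge is caused by oscillations of the datum elsewhere.

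**Keywords:** infimal convolution; primal-dual gap; jump set; total variation; image denoising

## 1. Introduction

Denoising by infimal convolution is a standard application of primal-dual splitting for parallel sums [1–3]. Chambolle and Lions [4] introduced the model to avoid the artificial steps of total variation denoising, and Setzer, Steidl and Teuber [5] modified it. Chen, Luo, Tang and Dong [3] solve both versions under a range constraint. Their convergence theorems show that the iterates approach the minimizer. They do not tell us whether this minimizer contains edges that are absent from the data.

We study this question in the continuous setting, where an edge is a jump discontinuity. Let $\Omega\subset\mathbb R^d$ be a product of bounded open intervals, $f\in L^2(\Omega)$, and $\alpha_1,\alpha_2>0$. Let $K$ be a closed interval with nonempty interior, for example $[0,255]$ or $\mathbb R$. Set

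$$Lw=(D_1w_1,\dots,D_dw_d),\qquad \mathcal W=\{w\in L^1(\Omega;\mathbb R^d): Lw\text{ is a finite measure}\},$$

and

$$F(u,w)=\tfrac12\|u-f\|_2^2+\alpha_1|Du-w|(\Omega)+\alpha_2|Lw|(\Omega).\tag{1}$$

All variations are taken with respect to the Euclidean norm. The isotropic continuous forms of models (48) and (49) of [3] are as follows.

**Problem 1** ($\ell_2$-IC). *Minimize $F(u,w)$ over $u\in BV(\Omega)\cap L^2(\Omega)$ with values in $K$ and over gradient fields $w\in\mathcal W$.*

**Problem 2** ($\ell_2$-MIC). *Minimize $F(u,w)$ over the same $u$ and over all $w\in\mathcal W$.*

Suppose that $f\in BV(O)$ for an open set $O\subset\Omega$. Orient the jump set $J_u$ so that $u^+>u^-$, and let $f^\pm$ be the limits of $f$ from the same sides. We ask whether

$$u^+-u^-\le f^+-f^-\qquad \mathcal H^{d-1}\text{-a.e. on }J_u\cap O.\tag{2}$$

This inequality implies $\mathcal H^{d-1}((J_u\setminus J_f)\cap O)=0$.

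Earlier results of this kind follow three approaches.

(i) Caselles, Chambolle and Novaga [6] compare the curvatures of level sets, and prove (2) for total variation denoising.

(ii) Valkonen [7,8] uses Lipschitz deformations of the domain. For locally bounded data and solutions, he obtains jump inclusion for infimal convolution with the full Hessian. Under further hypotheses he also treats total generalized variation (TGV) [9].

(iii) Chambolle and Łasica [10] treat regularizers that are differentiable along inner variations, and a smoothed form of TGV. For quadratic fidelity they also assume local boundedness. They leave exact TGV open.

These approaches do not apply to Problem 2. The energy does not decompose over the level sets of $u$. Moreover, $Lw=0$ whenever each $w_i$ is an arbitrary integrable function of the variables other than $x_i$, so a small deformation can make $|Lw|(\Omega)$ infinite.

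We show that the answer depends on the dimension. In the plane, (2) holds for both problems. The proof is an excess decay iteration in the spirit of De Giorgi (see [11]), applied to an almost optimal dual variable. It ends on boxes of length $r$ and width comparable to $r^2$. In dimension $d\ge3$, (2) fails for Problem 2. A field in the kernel of $L$ is generated by oscillating data in one part of the domain and produces an edge in another.

Section 2 collects the required facts and proves existence. Section 3 contains the planar theorem, its application to the two models, and the counterexample. Section 4 concludes.

## 2. Preliminaries

We use the following facts from [12, Chapters 2 and 3].

**(P1)** If $v\in L^1$ and a directional derivative $D_ev$ is a finite measure, then $v$ is $BV$ on almost every line parallel to $e$. The measures $D_ev$ and $|D_ev|$ are the integrals of their counterparts on these lines. In particular, they vanish on sets whose projection along $e$ is null.

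**(P2)** If $v\in BV$, then countably many $C^1$ hypersurfaces cover $\mathcal H^{d-1}$-almost all of $J_v$. On any $C^1$ hypersurface with normal $\nu$, the one-sided approximate limits $v^\pm$ exist almost everywhere, and $Dv=(v^+-v^-)\nu\,\mathcal H^{d-1}$ there.

**(P3)** If a finite positive measure vanishes on a Borel set $Z$, then its mass on $B(x,r)$ is $o(r^{d-1})$ for $\mathcal H^{d-1}$-a.e. $x\in Z$.

**(P4)** If $u\in BV$ and $S$ is $C^1$, Lipschitz and nondecreasing, then $D(S(u))=\vartheta Du$. Here $0\le\vartheta\le\operatorname{Lip}S$, and $\vartheta=S'(u)$ Lebesgue-almost everywhere.

**Lemma 1.** *Problems 1 and 2 have solutions $(u,w)$, and $u$ is unique in each case.*

**Proof.** On a line parallel to $e_i$, test $w_i=D_iu-(D_iu-w_i)$ with a fixed bump function of integral one. The oscillation of $w_i$ on this line is at most its variation. Integration over the lines gives

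$$\|w\|_1+|Du|(\Omega)\le C\big(\|u\|_1+|Du-w|(\Omega)+|Lw|(\Omega)\big).$$

A minimizing sequence therefore has a weak limit $(u,w)$ with energy at most the infimum. So far, $w$ is only a measure.

Let $\pi_i$ be the projection of $|w_i|+|D_iw_i|$ along $e_i$, and disintegrate $w_i$ and $D_iw_i$ with respect to $\pi_i$. Testing with product functions shows that, on almost every fiber, the second measure is the derivative of the first. Hence the fibers of $w_i$ are $BV$ functions.

Replace each $\pi_i$ by its absolutely continuous part. The resulting field belongs to $\mathcal W$. By (P1), every component of $Du-w$ and of $Lw$ is replaced by a restriction of itself, so the energy does not increase. In Problem 1 the limit $w$ is the derivative of a $BV$ function, and by (P1) the replacement leaves it unchanged. Uniqueness of $u$ follows from strict convexity. □

## 3. Main Results

Freeze $w$ at its optimal value and divide $u,w,f,K$ by $\alpha_1$. In both problems, $u$ then solves

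$$\min\Big\{\tfrac12\|u-f\|_2^2+|Du-w|(\Omega):\ u\in BV(\Omega)\cap L^2(\Omega),\ u\in K\text{ a.e.}\Big\}.\tag{3}$$

Write $\mu=Du-w=n|\mu|$ with $|n|=1$. The next lemma allows us to work with smooth dual variables.

**Lemma 2.** *Let $w\in L^1(\Omega;\mathbb R^d)$, let $u$ solve (3), and let $\varepsilon>0$. There is $p\in C_c^\infty(\Omega;\mathbb R^d)$ with $|p|\le1$ and the following property. If $u_p$ is the pointwise projection of $f+\operatorname{div}p$ onto $K$, and $\lambda=f+\operatorname{div}p-u_p$, then*

$$\int(1-p\cdot n)\,d|\mu|+\tfrac12\int(u-u_p)^2+\int\lambda(u_p-u)\le\varepsilon .\tag{4}$$

*All three integrands are nonnegative.*

**Proof.** The objective of (3) at $v$ is the supremum, over such $p$, of

$$\mathcal L(v,p)=\tfrac12\|v-f\|_2^2-\int v\operatorname{div}p-\int w\cdot p.$$

This function is affine in $p$, and is convex with weakly compact sublevel sets in $v\in L^2(\Omega;K)$. Infimum and supremum can therefore be exchanged [13, Chapter 6]. For fixed $p$ the minimizer is $u_p$. Hence, for some $p$, the optimal value exceeds $\mathcal L(u_p,p)$ by at most $\varepsilon$. This difference equals the left side of (4). Finally, $\lambda$ is an outer normal to $K$ at $u_p$. □

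### 3.1. The Jump Inequality in the Plane

**Theorem 1.** *Let $d=2$, let $w\in\mathcal W$, and let $u$ solve (3). Then (2) holds in every open set $O\subset\Omega$ such that $f\in BV(O)$.*

**Proof.** Suppose not. By (P2), the inequality fails on a subset of positive length of a $C^1$ arc $\Gamma\subset O$. After shortening $\Gamma$ and possibly exchanging the variables, its normal is nowhere parallel to $e_2$. Let $Z\subset\Gamma$ be the set where the normal is parallel to $e_1$.

*Step 1. Choice of a point.* We take a point of failure, outside null sets specified below, as the origin. Let $\nu=(\nu_1,\nu_2)$ be the oriented normal there, and choose orthonormal coordinates $(x,y)$ with the $x$-axis along $\nu$. If $0\in Z$, we speak of the *axial case*. After a reflection, $(x,y)=(x_1,x_2)$ in that case. Otherwise $\nu_1\nu_2\ne0$. Subscripts on vectors always refer to the original axes.

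From now on, $u^\pm$ and $f^\pm$ are the limits at the origin. Define $\kappa$ and $k$ by

$$u^\pm-f^\pm=\kappa\pm k .$$

The failure of (2) means that $k>0$. Locally $\Gamma=\{x=\gamma(y)\}$ with $\gamma(0)=\gamma'(0)=0$. Put

$$\chi=1_{\{x>\gamma(y)\}},\qquad B_r=(-4r,4r)\times(-r,r),\qquad \hat u=u-u^--(u^+-u^-)\chi,$$

and define $\hat f$ likewise. Let $\omega_r(y)=\operatorname{ess\,sup}_{|x|<4r}(|\hat u|+|\hat f|)$.

By (P2), (P3) and Lebesgue differentiation on $\Gamma$, we may assume that $|D\hat u|(B_r)=o(r)$ and $\int_{B_r}|\hat u|=o(r^2)$, and the same for $\hat f$. Then (P1) and (P3) give

$$\int_{-r}^r\omega_r\,dy=o(r),\qquad (|Du|+|\mu|)(B_r\setminus\Gamma)=o(r).\tag{5}$$

The projection of $Z$ onto the $x_1$-axis is null, so $|D_2w_2|(Z)=0$. In the axial case we may therefore also assume that

$$|\mu|(B_r\setminus Z)+\mathcal H^1(B_r\cap\Gamma\setminus Z)+|D_2w_2|(B_r)=o(r).\tag{6}$$

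Let $W_i$ be the essential supremum of $|w_i|$ along lines parallel to $e_i$. It is an integrable function of the remaining variable. By the area formula, we may assume that $0$ is a Lebesgue point of $W_i$ whenever $\nu_i\ne0$.

Set $j=(u^+-u^-)/3$. Choose a nondecreasing $C^1$ function $S$ that equals $0$ below $u^-+j$ and $1$ above $u^+-j$, and let $v=S(u)$. By (P4),

$$Dv=n\sigma+\tilde w,\qquad \sigma=\vartheta|\mu|,\qquad \tilde w=S'(u)w.$$

We have $\sigma\le\mathcal H^1$ on $\Gamma$ and $\sigma(B_r\setminus\Gamma)=o(r)$. Hence $\sigma(B_r)\le3r$ for small $r$.

Call the row at height $y\in(-r,r)$ *good* if $\omega_r(y)<j$. The other heights have measure $o(r)$. After discarding a null set of heights, on every good row of $B_r$ we have $\tilde w=0$, and $v$ and its traces agree with those of $\chi$.

*Step 2. Flat boxes.* For a Lipschitz function $h(y)$, write $N_h=(1,-h')/\sqrt{1+h'^2}$ in the coordinates $(x,y)$. Fix

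$$A=1+k+2^{20}|\kappa|,\qquad \delta=\tfrac12\min\{|\nu_i|:\nu_i\ne0\}.$$

We consider boxes

$$Q=\{|x-l(y)|<H,\ |y|<r\}\subset B_r,\qquad Ar^2\le H\le3r,$$

where $l$ is affine, $|l(0)|\le\delta r$ and $|l'|\le\delta$. In the axial case $l$ must be constant. The box $\frac12Q$ is obtained by halving $H$ and $r$.

Let $p$ be given by Lemma 2 with $\varepsilon\le r^8$. We call $Q$ *flat* if

**(F1)** $\int_{-r}^r\big(1-p(l(y)+s,y)\cdot N_l\big)\,dy\le H^2/r$ for all $|s|<H$;

**(F2)** $\int_{-H}^H|v(l(y)+s,y)-1_{\{s>0\}}|\,ds\le H/16$ for a.e. $|y|<r$;

**(F3)** $\int_Q(1-n\cdot N_l)\,d\sigma\le H^2/r$;

**(F4)** $|\mu_2|(Q)\le H$, required only in the axial case.

In Steps 3–5, $Q$ is flat. All constants $C$, and all $o(\cdot)$ terms as $r\to0$, are uniform in $l$, $H$ and $p$. We often use $Hr\le H^2/r$. By (F2),

$$|\gamma-l|\le H/16\quad\text{on good rows.}\tag{7}$$

*Step 3. Estimates for $w$.* We claim that, for every unit field $N$ with $|N-N_l|\le H/r$,

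$$\int_{\frac12Q}|\tilde w|=o(H),\qquad \int_{\frac12Q}|\tilde w\cdot(p-N)|=o(H^2/r).\tag{8}$$

If $\nu_i\ne0$, each line parallel to $e_i$ meets $Q$ in a segment of length at most $CH$. Thus $\int_Q|W_i-W_i(0)|=o(Hr)$. Since $\tilde w$ vanishes on good rows,

$$\int_Q|w_i|\le CHr,\qquad \int_Q|\tilde w_i|=o(Hr).\tag{9}$$

It remains to treat $w_2$ in the axial case. On almost every line $x=\text{const}$, (5) provides three points with $|y|<r/2$, at mutual distance at least $r/5$, where $\hat u=o(1)$. At two of them $\chi$ has the same value, so the values of $u$ differ by $o(1)$. Integrate $D_2u=\mu_2+w_2$ between these two points, and bound the oscillation of $w_2$ by its variation. Integration in $x$ and (6) give

$$\int_{|x-l|<tH}\ \sup_{|y|<tr}|w_2|\,dx\le\frac5r|\mu_2|(tQ)+o(H/r),\qquad t\in\{\tfrac12,1\}.\tag{10}$$

Here and below, suprema along lines are essential suprema. By (F4), and another use of $D_2u=\mu_2+w_2$,

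$$\int_{|x-l|<H}\Big(r\sup_{|y|<r}|w_2|+\sup_{|y|<r}|u-u^-|\Big)dx\le CH.\tag{11}$$

On almost every such line, (F1), the inequality $p_2^2\le2(1-p_1)$ and (5) give

$$\int_{-r}^r(1-p_1)\,dy\le\frac{H^2}r,\qquad\int_{-r}^r|p_2|\,dy\le2H,\qquad\int_{-r}^r|u-f|\,dy\le Cr.\tag{12}$$

Take $\phi\in C_c^1(Q;[0,1])$ equal to one on $\frac12Q$, with $|\phi_x|\le C/H$ and $|\phi_y|\le C/r$. Integrating $\phi(p-e_1)\cdot Du$ by parts and using (4), we obtain

$$\int\phi(1-n_1)\,d|\mu|\le\varepsilon+\int\phi(e_1-p)\cdot w-\int(u-u^-)\big[\phi\operatorname{div}p+\nabla\phi\cdot(p-e_1)\big].$$

Insert $\operatorname{div}p=(u-f)+(u_p-u)+\lambda$. Since $u^-\in K$, we have $-\lambda(u-u^-)\le\lambda(u_p-u)$. The last two summands therefore contribute at most $C\sqrt\varepsilon$. By (9), (11) and (12), every remaining term is at most $CH^2/r$.

Now $n_2=0$ on $Z$, and $n_2^2\le2(1-n_1)$. The Cauchy–Schwarz inequality and (6) yield

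$$|\mu_2|(\tfrac12Q)\le\big(|\mu|(B_r\setminus Z)\,CH^2/r\big)^{1/2}=o(H).\tag{13}$$

So the left side of (10) is $o(H/r)$ for $t=\frac12$. Together with $\int_{-r}^r|p_2-N_2|\,dy\le4H$, this proves (8).

For a Borel set $Y\subset\frac12Q$ and an affine $h$ with $|h'|\le1$, the first part of (8) implies

$$|Dv\cdot(h',1)|(Y)\le2\Big(\sigma(Y)\int_Y(1-n\cdot N_h)\,d\sigma\Big)^{1/2}+o(H).\tag{14}$$

*Step 4. Comparison with a parabola.* Choose good rows $y_1\in(-r/2,-r/4)$ and $y_2\in(r/4,r/2)$, and let $\Sigma=\{y_1<y<y_2\}$. Define $g$ by $g''=-\kappa$ and $g(y_i)=\gamma(y_i)$. By (7), on $[y_1,y_2]$ we have

$$|g-l|\le H/8,\qquad|g'-l'|\le H/r,\qquad g'=o(1),\qquad\operatorname{div}N_g=\kappa+o(1).$$

Let $\lambda_\pm$ be the positive and negative parts of $\lambda$, and set

$$\Lambda_1=\lambda_++k\chi,\qquad\Lambda_0=\lambda_-+k(1-\chi).$$

We have $S(u_p)=1$ where $\lambda>0$, and $S(u_p)=0$ where $\lambda<0$. Hence $\lambda_+(1-v)+\lambda_-v\le C\lambda(u_p-u)$. From (4) and (5),

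$$\operatorname{div}(p-N_g)=\Lambda_1-\Lambda_0+e,\qquad\int_{Q\cap\Sigma}\big(|e|+\Lambda_1(1-v)+\Lambda_0v\big)=o(Hr).\tag{15}$$

Let $R=1_{\{x>g(y)\}}$. Let $\zeta$ be a cutoff depending only on $x-l(y)$, equal to one for $|x-l|\le H/4$ and to zero for $|x-l|\ge H/2$, with $|\nabla\zeta|\le C/H$. For a Lipschitz function $h$ on $[y_1,y_2]$, put

$$X(h)=\int_{\{x=h(y)\}\cap\Sigma}(1-p\cdot N_h)\,d\mathcal H^1\ge0 .$$

We show that

$$\mathcal E:=\int_\Sigma\zeta(1-n\cdot N_g)\,d\sigma+X(g)+\int_\Sigma\zeta\big(\Lambda_1(1-R)+\Lambda_0R\big)=o(H^2/r).\tag{16}$$

The function $v-R$ has zero trace on the two chosen rows. Integrate $\zeta(p-N_g)\cdot D(v-R)$ by parts over $\Sigma$, and use

$$(v-R)(\Lambda_1-\Lambda_0)=\Lambda_1(1-R)+\Lambda_0R-\Lambda_1(1-v)-\Lambda_0v.$$

By (4), (8) and (15),

$$\mathcal E\le o(H^2/r)+\int_\Sigma|v-R|\,|\nabla\zeta\cdot(p-N_g)|.\tag{17}$$

The last integrand is supported in $Y=\Sigma\cap\{H/4<|x-l|<H/2\}$. Since $\nabla\zeta$ is parallel to $N_l$, (F1) bounds the integral of $|\nabla\zeta\cdot(p-N_g)|$ along each line $x=l(y)+s$ by $CH/r$.

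On almost every such line in $Y$, (7) shows that $v-R$ vanishes at good rows. Its supremum is thus at most the variation of $v$ along the line. Also $\sigma(Y)=o(r)$, because $\Gamma$ does not meet $Y$ at good rows. By (14) and (F3), these variations have integral $o(H)$ with respect to $s$. The last term of (17) is therefore $o(H^2/r)$, and (16) follows.

Now let $h(y_i)=g(y_i)$ and $|h-l|\le H/4$. The divergence theorem for $p-N_g$ between the two graphs gives

$$X(h)=X(g)+\int_{\{x=h\}}(1-N_g\cdot N_h)\,d\mathcal H^1-\int_{\{g<x<h\}}\operatorname{div}(p-N_g)+\int_{\{h<x<g\}}\operatorname{div}(p-N_g).$$

The first integral is at most $\frac12\int|h'-g'|^2$, by Taylor's formula for $\sqrt{1+s^2}$. Moreover, $\Lambda_1-\Lambda_0\ge k-2\Lambda_0$ and $\Lambda_0-\Lambda_1\ge k-2\Lambda_1$. Thus (15) and (16) imply

$$0\le X(h)\le\frac12\int_{y_1}^{y_2}|h'-g'|^2\,dy-k\int_{y_1}^{y_2}|h-g|\,dy+o(H^2/r).\tag{18}$$

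*Step 5. A smaller flat box.* Put $r_*=r/32$ and $H_*=2^{-11}H$. We show that, for small $r$, (F1)–(F4) hold for some box with these dimensions.

Outside the axial case, let $l_*$ be the chord of $g$ over $[y_1,y_2]$. In the axial case, let $l_*=g(y_1)$. In that case, (6) shows that the good rows in $\Sigma$ that meet $Z$ have measure at least $r/4$. On the corresponding part of $\Gamma$ we have $\zeta=1$, $n=e_1$ and $\sigma=\mathcal H^1$. Hence (16) gives $\min_{[y_1,y_2]}|g'|=o(H/r)$.

Since $|\kappa|r\le2^{-9}H_*/r$, in both cases

$$|g'-l_*'|\le2^{-8}H_*/r,\qquad|g-l_*|\le2^{-8}H_*\qquad\text{on }[y_1,y_2].\tag{19}$$

Also $l_*(0)=o(r)$ and $l_*'=o(1)$, so $l_*$ is admissible.

For $|s|<H_*$, apply (18) with $h=l_*+s$ on $[-r_*,r_*]$ and with $h-g$ affine on the two remaining intervals. These intervals have length at least $r/5$. We obtain

$$X(h)\le21H_*^2/r+o(H^2/r)\le H_*^2/r_*,$$

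which gives (F1).

Let $Y_*=\Sigma\cap\{|x-l_*|<H_*\}$, where $\zeta=1$. By (16) and (19),

$$\int_{Y_*}(1-n\cdot N_{l_*})\,d\sigma\le2\mathcal E+3\cdot2^{-16}H_*^2/r\le2^{-14}H_*^2/r,$$

which gives (F3). Then (14) gives $|Dv\cdot(l_*',1)|(Y_*)\le H_*/16$. The trace of $v(l_*(y)+s,y)$ at $y=y_1$ is $1_{\{s>0\}}$, so (F2) follows. Finally, (F4) follows from (13).

*Step 6. Iteration.* For small $r_0$, the box with $l=0$, $r=r_0$ and $H=3r_0$ is flat. Indeed, (F1) and (F3) follow from $|p|\le1$ and $\sigma(B_r)\le3r$. Condition (F2) follows from $|D_yv|(B_r)=o(r)$ by comparison with a good row, and (F4) follows from (6).

Step 5 halves $H/r^2$. After a number of steps determined by $r_0$, we have $A\le H/r^2<2A$. Choose $p$ once, with $\varepsilon$ equal to the eighth power of the final radius. Then the final box is flat.

In this box, apply (18) with $h-g$ the symmetric tent function of height $kr^2/32\le H/32$. Since $y_2-y_1\ge r/2$,

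$$0\le\frac{k^2r^3}{256}-\frac{k^2r^3}{128}+o(r^3).$$

This is false when $r_0$ is small enough. □

### 3.2. Application to the Denoising Models

**Theorem 2.** *Let $d=2$ and $f\in L^2(\Omega)$, and let $(u,w)$ solve Problem 1 or Problem 2. Then (2) holds in every open set $O\subset\Omega$ such that $f\in BV(O)$.*

**Proof.** After division by $\alpha_1$, the function $u$ solves (3) with $w\in\mathcal W$. Apply Theorem 1. □

**Remark 1.** *For planar grey-scale images, the argument goes beyond [8,10] in two respects.*

*(i) It needs neither ellipticity nor boundedness, and it allows a range constraint.*

*(ii) It does not use the optimality of $w$. Since $Lw$ is the diagonal of the symmetrized gradient, Theorem 1 also applies to exact planar TGV.*

### 3.3. Creation of Edges in Dimension at Least Three

We will construct a solution of Problem 2 with $w=w_3(x,y)e_3$. Such a field can sustain an edge over a Cantor set of positive length. For $w$ to be optimal, however, the third component of the dual field must have mean zero on every line parallel to $e_3$. The next lemma supplies oscillations that achieve this exactly. Put

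$$V(t)=\min\{1,(4-|t|)_+\},\quad U_0(t)=\int_0^tV,\quad m=\tfrac72,\quad G(t)=\min\{1,(9-2|t|)_+\}^{1/2}.$$

**Lemma 3.** *Let $c=(6n+2)/100$ for an integer $n\ge1$. There exist a function $\beta$ on $[-c,c]$, whose supremum norm and Lipschitz constant are bounded independently of $n$, and a function $U:\mathbb R\times(-c,c)\to[-m,m]$ such that:*

*(i) $\beta(\pm c)=0$, and $\int_{-c}^c\phi(\beta(\zeta))\,d\zeta=0$ for every continuous odd $\phi$;*

*(ii) $\beta(\zeta)=1$ and $U(t,\zeta)=U_0(t)$ for $|\zeta|\le c/8$;*

*(iii) $U$ is nondecreasing in $t$, equals $m\operatorname{sgn}t$ for $|t|>9/2$, and satisfies $D_\zeta U-V=-\beta G\,D_tU$ as measures.*

**Proof.** Let $\tau=1/100$. For $D\in\{3,5\}$, let $\pi_D$ be continuous on $[0,\tau]$ and affine on each half, with $\pi_D(0)=1$, $\pi_D(\tau)=0$ and integral $D$. Let $\check\pi_D$ be its time reversal. On $[0,c]$, define $\beta$ by concatenating:

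- the constant $1$, for time $n\tau$;
- an *opening* $\pi_3$;
- $n$ repetitions of a *left stroke* $(-\check\pi_5,-1,-\pi_5)$ followed by a *right stroke* $(\check\pi_5,\pi_5)$, each piece lasting $\tau$;
- a last left stroke $(-\check\pi_3,-\pi_3)$, with each piece compressed to duration $\tau/2$.

Extend $\beta$ evenly. Then $\beta$ and $-\beta$ have the same distribution, which gives (i).

The substitution $\theta=\int_0^tG^{-1}$ maps $(-9/2,9/2)$ onto $(-5,5)$ and is the identity on $[-4,4]$. It suffices to solve

$$U_\zeta+\beta U_\theta=V(\theta),\qquad|\theta|<5,\quad 0<\zeta<c,$$

with initial value $U_0$, keeping $U$ nondecreasing and $|U|\le m$. We then set $U(\theta,-\zeta)=-U(-\theta,\zeta)$ and extend by $\pm m$. Jumps at $t=\pm9/2$ are allowed, because $G$ vanishes there.

Along the characteristics $\dot\theta=\beta$, the value of $U$ grows at rate $V\in[0,1]$. Its slope changes at rate $V'\ge-1$, which is negative only on $(3,4)$. Until the end of the opening we solve on the whole line. In particular, $U=U_0$ for $\zeta\le n\tau$, which gives (ii).

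During the opening, the total displacement is $3$. We have $\beta\ge1$ except on a final interval with displacement at most $\tau$. There are three kinds of characteristics.

- Those starting below $0$ never meet $(3,4)$.
- Those starting in $[0,2]$ keep slope at least $1-\tau$.
- Those starting at $\theta_0>2$ are beyond $4$ before $\beta$ drops below $1$. Their slope decreases by at most $V(\theta_0)$, and their value increases by at most $m-U_0(\theta_0)$.

Values on the first two kinds stay below $2+\tau$. Thus monotonicity and $|U|\le m$ are preserved. At the end of the opening, the slope is at least $1-\tau$ on $[3,5]$, and $U(5-)\in[2,2+\tau]$.

At the start of each left stroke, extend $U$ to $\theta>5$ by $U(5-)+(\theta-5)/10$. At the start of each right stroke, extend it to $\theta<-5$ by $(\theta+5)/10$. Then solve along characteristics.

In the first left stroke, the characteristics already present either avoid $(3,4)$ or start with slope at least $1-\tau$. Every stroke except the last has displacement at least $10$. Hence a characteristic that enters $(-5,5)$ stays for at most $5\tau$, and its slope remains at least $1/10-5\tau>0$.

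Suppose that a left stroke starts with $U(5-)\in[0,2+\tau]$. Then $U\le3+5\tau$ during it, and unless it is the last stroke, it ends with $U\ge0$. The extension for the following right stroke is therefore nondecreasing. That stroke keeps $-1\le U\le3+7\tau$ and ends with $U(5-)\in[0,2\tau]$. Induction completes the proof. □

**Theorem 3.** *Let $d\ge3$, $\Omega=(-1,1)^d$ and $\alpha_1,\alpha_2>0$, and let $K$ be any closed interval with nonempty interior. There exist $f\in L^2(\Omega)$ and an open box $O\subset\Omega$ such that $f\in W^{1,1}(O)\cap L^\infty(O)$, while the solution $u^*$ of Problem 2 is bounded and satisfies*

$$\mathcal H^{d-1}(J_{u^*}\cap O)>0 .$$

**Proof.** We work in dimension three, with coordinates $(x,y,z)$. For $d>3$, take all objects independent of the further variables, with further vector components equal to zero. Below, $\delta>0$ is sufficiently small and $C$ denotes absolute constants.

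*Step 1. The primal pair.* Let $E_0=[-1,1]$ and $\ell_k=2^{-k}(k+2)^{-2}$. Obtain $E_{k+1}$ by removing the central open interval of length $\ell_k$ from each of the $2^k$ components of $E_k$. We call the removed intervals *gaps of order $k$*. The symmetric set $E=\bigcap_kE_k$ has length greater than one.

Let $a_k=\delta^{1/4}(k+2)2^{-k}$. Choose $c_k$ as in Lemma 3 with $a_k\le c_k\delta\ell_k^3\le2a_k$, and let $\beta_k,U^k$ be the functions it provides. On a gap of order $k$ with center $y_0$, set

$$\rho(y)=\delta\ell_k^3\cos^4\frac{\pi(y-y_0)}{\ell_k},\qquad a(y)=c_k\rho(y),\qquad t=\frac x{\rho(y)},$$

$$u=U^k(t,c_kz),\qquad w=c_kV(t)e_3 .$$

For $y\in E$, set $\rho=a=0$, $u=m\operatorname{sgn}x$ and $w=0$, and read $t$ as $\pm\infty$ according to the sign of $x$. Direct differentiation shows that $\rho,\rho',\rho'',\rho'^2/\rho$ and $a^2$, all extended by zero on $E$, are Lipschitz.

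Since $\int|w|\le C\sum_k2^k\ell_ka_k<\infty$, we have $w\in\mathcal W$, and $Lw=0$. Define

$$T(t)=\int_0^t\min\{1,(6-|s|)_+\}\,ds,$$

so that $T(t)=t$ for $|t|\le5$. Over each gap, Lemma 3(iii) gives

$$Du-w=Y\,D_xu,\qquad D_xu\ge0,\qquad Y=\big(1,\,-T(t)\rho',\,-a\beta_k(c_kz)G(t)\big).\tag{20}$$

The part of $u-m\operatorname{sgn}x$ over a gap of order $k$ has variation at most $C\ell_k$. It is supported in $|x|\le5\rho$, so it has zero traces at the ends of the gap. Summing over the gaps shows that $u\in BV(\Omega)$. It also shows that (20) holds in all of $\Omega$, with $Y=e_1$ for $y\in E$.

*Step 2. A first dual field.* Let $\bar p=Y/|Y|$. Each component is Lipschitz along almost every line in its own direction. This uses the fact that $\bar p_1$ and $\bar p_2$ depend on $G$ only through the Lipschitz function $G^2$. Over a gap of order $k$,

$$|\partial_x\bar p_1|+|\partial_y\bar p_2|+|\partial_z\bar p_3|\le C+Cc_k^2\rho\,1_{\{|x|<6\rho\}}.$$

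These derivatives are in $L^2(\Omega)$, because

$$\sum_k2^k\ell_k\frac{a_k^4}{\delta\ell_k^3}=\sum_k(k+2)^82^{-k}<\infty .$$

For fixed $(x,y)$, the component $\bar p_3$ is an odd function of $\beta_k(c_kz)$. By Lemma 3(i), it vanishes at $z=\pm1$ and has zero integral in $z$.

*Step 3. Modification for $|z|<1/8$.* In this slab $u=U_0(t)$. We replace $(\bar p_1,\bar p_2)$ by a field $P(x,y)$ whose divergence jumps upward across $\{0\}\times E$. Start with

$$P^0=\frac{(1,-T(t)\rho')}{M},\qquad M=(1+T(t)^2\rho'^2+a^2)^{1/2}.$$

Since $G\le1$, we have $|P^0|^2+\bar p_3^2\le1$. Moreover, $(P^0,\bar p_3)=\bar p$ where $|t|\le4$ or $y\in E$.

Let $\varphi_k$ be the piecewise affine hat function supported in $[4^{-k-1},4^{-k+1}]$ with $\varphi_k(4^{-k})=1$. Then $\sum_{k\ge0}\varphi_k=1$ on $(0,1]$. Put

$$\eta_k(y)=\min\{1,\operatorname{dist}(y,\mathbb R\setminus E_k)/\ell_k\}.$$

Let $\xi_k$ be constant on the middle half of each gap of order $k$ and zero elsewhere, with the same integral as $\eta_k$ on each component of $E_k$. Then $0\le\xi_k\le C(k+2)^2$. The function $\Psi_k(y)=\int_{-1}^y(\eta_k-\xi_k)$ is odd, is supported in $E_k$, and satisfies $|\Psi_k|\le C2^{-k}$.

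Define $P=P^0+(e-s,\psi)$, where

$$s=\delta|x-\rho T(t)|,\qquad e=2\delta\sum_k\xi_k(y)\int_0^{|x|}\varphi_k,\qquad\psi=2\delta\operatorname{sgn}x\sum_k\varphi_k(|x|)\Psi_k(y).$$

If the $k$th term of $e$ or $\psi$ is nonzero, then $y\in E_k$ and $|x|>4^{-k-1}$. In that case

$$12\rho\le|x|,\qquad s\ge\delta|x|/2,\qquad|P_2^0|+|\psi|\le C\delta\sqrt{|x|}.\tag{21}$$

In particular, $P=P^0$ where $|x|\le5\rho$.

On the support of $\xi_k$ we have $a\ge a_k/4$ and $e\le C\delta(k+2)^24^{-k}$. Thus $0\le e\le a^2/8$ everywhere. For small $\delta$ we also have $|P^0|^2\le1-a^2/2$ and $1\le2P_1^0+e-s\le3$. By (21),

$$|P|^2\le1-\frac{a^2}2+3e-s+C\delta^2|x|\,1_{\{\psi\ne0\}}\le1 .$$

Let $\tilde p=(P,\bar p_3)$ in the slab and $\tilde p=\bar p$ elsewhere. Since $\bar p_3=0$ for $|x|>5\rho$, we obtain $|\tilde p|\le1$. By (20), $Du-w=\tilde p\,|Du-w|$. The third component is unchanged, so the replacement creates no divergence on the planes $z=\pm1/8$.

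*Step 4. The divergence in the slab.* The terms containing $\xi_k$ cancel, and

$$\operatorname{div}\tilde p=\Phi(t,y)-\delta\operatorname{sgn}t\,(1-T'(t))+2\delta\operatorname{sgn}x\sum_k\varphi_k(|x|)\eta_k(y),\tag{22}$$

where

$$\Phi=M^{-3}\Big[-(1+a^2)T\rho''+\big(a^2T-TT'+(1+a^2)tT'\big)\frac{\rho'^2}\rho\Big].$$

The functions $\Phi$, $U_0$ and $\operatorname{sgn}t\,(1-T')$ are bounded and Lipschitz in $(t,y)$, and are constant in $t$ on each of the half-lines $\pm t\ge6$. After the substitution $t=x/\rho$, they are locally Lipschitz for $x\ne0$. Their gradients are bounded by the integrable function $C(1+\rho^{-1}1_{\{|x|<6\rho\}})$. They are therefore $W^{1,1}$ on both sides of $x=0$, with respective traces $0$, $\pm m1_E$ and $\pm1_E$.

The sum in (22) is bounded. It is also $W^{1,1}$ on both sides, since the integral of its gradient is at most

$$C\sum_k\big(\|\eta_k-\eta_{k+1}\|_1+4^{-k}\|\eta_k'\|_1\big)\le C\sum_k\big((k+2)^{-2}+2^{-k}\big).$$

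Its trace is $1_E$, because $\eta_k\to1_E$ in $L^1$.

Thus $\operatorname{div}\tilde p$ has traces $\pm\delta1_E$ on $x=0$. These are also the traces of $(\delta/m)u$. Consequently,

$$\frac\delta mu-\operatorname{div}\tilde p\in W^{1,1}\cap L^\infty\quad\text{in }\Omega\cap\{|z|<1/8\}.\tag{23}$$

*Step 5. Optimality.* Put $b=\min\{1/4,\alpha_2/(8\alpha_1)\}$, and assume that $10\delta\le b$. Let $\phi(x)\in[0,1]$ be Lipschitz, equal to one for $|x|\le b/2$ and to zero for $|x|\ge b$. Define

$$p=\phi(x)\tilde p-\phi(x-2b)\,\frac{\int\phi\,\tilde p_1\,dx}{\int\phi\,dx}\,e_1 .$$

Then $|p|\le1$, $\partial_ip_i\in L^2(\Omega)$ for each $i$, and $Du-w=p\,|Du-w|$.

On almost every line parallel to $e_i$, the component $p_i$ is absolutely continuous, vanishes at both ends, and has zero integral. This holds for $i=1$ by construction, for $i=2$ because $p_2$ is odd in $y$ and vanishes at $y=\pm1$, and for $i=3$ by Step 2. In particular, $\int w\cdot p=0$. Integration by parts along these lines gives

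$$|Du-w|(\Omega)=-\int u\operatorname{div}p.\tag{24}$$

Let $q_i=\int_{-1}^{x_i}p_i$. Then $|q|\le2b+C\delta^{1/4}\le\alpha_2/\alpha_1$. After extension by zero, $Lq=p$ and $\operatorname{div}p\in L^2$ on all of $\mathbb R^3$.

Mollify $q(\lambda\,\cdot)/\lambda$ and let $\lambda\downarrow1$. This gives fields $q^j\in C_c^\infty(\Omega;\mathbb R^3)$ and $p^j=Lq^j$ with $|q^j|\le\alpha_2/\alpha_1$, $|p^j|\le1$ and $\operatorname{div}p^j\to\operatorname{div}p$ in $L^2$. For any admissible pair $(u',w')$, test $Du'-w'$ with $\alpha_1p^j$ and $Lw'$ with $-\alpha_1q^j$. The terms containing $w'$ cancel, and in the limit

$$F(u',w')\ge\tfrac12\|u'-f\|_2^2-\alpha_1\int u'\operatorname{div}p.\tag{25}$$

Fix an interior point $k_0$ of $K$, and set

$$u^*=k_0+\frac{\alpha_1\delta}mu,\qquad w^*=\frac{\alpha_1\delta}mw,\qquad f=u^*-\alpha_1\operatorname{div}p .$$

For small $\delta$, the function $u^*$ takes values in $K$. It minimizes the right side of (25), and by (24) equality holds at $(u^*,w^*)$. Hence this pair solves Problem 2.

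Let $O=(-b/2,b/2)\times(-1,1)\times(-1/8,1/8)$. By (23), $f\in W^{1,1}(O)\cap L^\infty(O)$. On the other hand, $u^*$ jumps by $2\alpha_1\delta$ at almost every point of $\{0\}\times E\times(-1/8,1/8)$, which has positive area. □

**Remark 2.** *The hypothesis on $f$ in Theorem 2 is local, and Theorem 3 disproves this local statement for $d\ge3$. The datum constructed above is unbounded outside $O$. We do not decide whether edges can be created in these dimensions from data that are bounded, or of bounded variation, on all of $\Omega$.*

## 4. Conclusions

We determined the dimensions $d\ge2$ in which the continuous isotropic $\ell_2$-MIC model satisfies the local jump inequality (2) for grey-scale data in $L^2$. It does so in the plane, as does $\ell_2$-IC, with or without a range constraint. It fails in every higher dimension, for all weights. Omitting the mixed derivatives therefore creates no new edges in planar images, but can create them in volumes or image sequences. Colour images and the Cantor part of the derivative are not covered by our arguments.
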